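# How many unlabeled summary statistics does semi-supervised inference need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection bias in a labeled sample can be corrected with covariate averages from the unlabeled population. Existing high-dimensional doubly robust methods use all $d$ covariate means. We determine how many averages are needed. An analyst with $n$ labeled observations requests $k$ averages of arbitrary functions, chosen adaptively, and each is reported with the accuracy of a sample of size $N\ge n$. Suppose the outcome regression is linear and $s$-sparse, with $s\le n^{1/2}/\log d$ and $d\ge n^2$. Up to logarithmic factors, the minimax mean squared error for the unlabeled mean outcome is
$$
\frac1n\Big\{1+\frac{s}{(1+K)^{1/2}}\Big\},\qquad K=\frac{k}{1+d/N}.
$$
Root-$n$ estimation therefore requires about $s^2(1+d/N)$ averages. The same number suffices for model doubly robust inference. We construct Wald intervals that are valid when either a sparse linear outcome model or a sparse logistic labeling model is correct, with no structure imposed on the other. The lower bound rests on a new information inequality for adaptive linear measurements.

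## 1 Introduction

### 1.1 Background and motivation

A labeled sample often fails to represent the population of interest. Covariates from that population can remove the resulting bias, but their custodian may release only averages. Yu, Qi and Zhang (2024) showed that averages are enough for high-dimensional doubly robust inference on a mean. Their data requirements differ sharply between two settings. With labels missing completely at random, they use the means of about $s$ selected covariates, where $s$ is the sparsity of the outcome regression. With covariate-dependent labeling, they use all $d$ means. They close by asking what should be collected from the unlabeled sample when accuracy must be weighed against cost.

We answer this question with cost measured by the number of averages released. The analyst may design each average after seeing the labeled data and all earlier answers. One might hope that a single average is then enough, since the target is itself the average of one function. One might instead expect the answer $s$, or $d$. When the unlabeled sample is large, the answer is $s^2$, up to logarithmic factors.

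### 1.2 Related literature

The closest work is Yu, Qi and Zhang (2024). Sheng, Sun and Huang (2026) study transport from a given, fixed-dimensional collection of moments.

When the entire covariate mean is known, inference under a sparse outcome model concerns a linear functional of the regression vector. Athey, Imbens and Wager (2018) give balancing estimators, and Cai and Guo (2017) give lower bounds. Xie and Huang (2026) show that the difficulty is governed by the $s^2\log d$ largest entries of the loading. Their decomposition suggests why $s^2$ numbers could suffice, but it does not restrict what fewer, data-dependent averages can do. Wang and Shah (2020) and Liu, Wang and Wang (2023) obtain root-$n$ inference from one sparse nuisance model using individual records.

Our access model is a version of the statistical query model of Kearns (1998). Price and Woodruff (2013) and Arias-Castro, Candès and Davenport (2013) prove lower bounds for recovering a sparse vector from adaptive measurements. Here the target is one number, and a single well-chosen measurement would reveal it, so a different argument is needed.

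We borrow several tools. The estimators use the sketch of Charikar, Chen and Farach-Colton (2004), nested subsampling as in Indyk and Woodruff (2005), and the calibrated loss of Tan (2020). Transporting a mean through a multiaccurate predictor is due to Kim et al. (2022), and our online construction of that predictor follows the approach of Gupta et al. (2022). The lower bound uses moment-matching priors (Cai and Low, 2011) and a hidden low-rank perturbation of the design covariance, as in Cai and Guo (2017).

### 1.3 Our contributions

Theorems 1 and 2 determine the minimax risk for every number of averages, up to logarithmic factors. In the range where the number matters, the mean squared error decreases like $k^{-1/2}$. The lower bound covers all adaptive choices of linear or nonlinear summaries. The upper bound uses a table of random linear summaries, chosen without reference to any data, followed by one request that depends on the labels.

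Theorem 3 shows that model double robustness does not raise the threshold. About $s^2(1+d/N)$ averages give valid root-$n$ intervals under either nuisance model. When both models hold, the asymptotic variance equals the one obtained from all $d$ means. For example, if $s=n^{1/10}$ and $N\ge d=n^2$, about $n^{1/5}$ averages can replace $n^2$ means, and no smaller power of $n$ can.

### 1.4 Notation

Write $\ell=\log d$, $[m]=\{1,\dots,m\}$ and $Pf=\int f\,dP$. The $j$th coordinate of $x$ is $x[j]$, and $e_j$ is the $j$th basis vector. The truncation of a real number $x$ to $[-a,a]$ is $[x]_a$. The standard normal density is $\phi$, and $\widehat P_j$ denotes the average over a labeled fold $\mathcal I_j$.

Positive constants $c,C$ depend only on the constant $M$ below. Tuning constants $C_0,\dots,C_4$ are chosen sufficiently large in that order, again depending only on $M$. All statements are for sufficiently large $n$.

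## 2 Mean estimation from a limited number of summaries

### 2.1 Problem setup

Let $P$ and $Q$ be the laws of $(X,Y)$ in the labeled and unlabeled populations. The vector $X$ has coordinates $0,\dots,d$, with $X[0]=1$. The analyst has $n$ independent observations from $P$ and wants to estimate $\theta=QY$. Put $\zeta=QX$ and $\Sigma=PXX^{\mathrm T}$, and fix $M\ge6$.

**Assumption 1** (Missing at random and regularity). (a) The conditional law of $Y$ given $X$ is the same under $P$ and $Q$, and $w=dQ/dP$ takes values in $[M^{-1},M]$. (b) Almost surely, $\|X\|_\infty\le1$, $|Y|\le1$ and $\operatorname{var}(Y\mid X)\ge M^{-1}$. The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.

Let $\mathcal M_{OR}$ contain the pairs $(P,Q)$ that satisfy Assumption 1 and have $E(Y\mid X)=X^{\mathrm T}\beta$ with $\|\beta\|_0\le s$.

The analyst submits bounded measurable functions $f_1,\dots,f_k$ of the covariates, one at a time. Each may depend on the labeled data, auxiliary randomness and earlier answers. The custodian returns numbers $y_t$ satisfying
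$$
|y_t-Qf_t|\le N^{-1/2}(Qf_t^2)^{1/2}. \tag{1}
$$
Subject to (1), an answer may depend on $(P,Q)$, the requests made so far and the custodian's own randomness. Define
$$
\mathcal R(k)=\inf\sup E(\widehat\theta-\theta)^2,\qquad K=\frac{k}{1+d/N}.
$$
The infimum is over procedures that make at most $k$ requests. The supremum is over $\mathcal M_{OR}$ and over custodians satisfying (1).

Some limit on precision is necessary for the count to be meaningful. With discrete covariates, one exact sample average of a suitable function encodes the whole dataset.

**Assumption 2.** $n\le d$, $\;n\le N\le d^M$, and $1\le s\le n^{1/2}/\ell$.

### 2.2 Methodology

We first describe a sketch. Its inputs are an index set $A$, a sampling rate $p$ and a number of buckets $B$. Put
$$
\eta=\{(1+d/N)/B\}^{1/2}.
$$
Assign each $j\in A$ an independent uniform bucket and an independent uniform sign $\sigma_j$. For every bucket, request the average of $\sum_j\sigma_jx[j]$, with the sum taken over that bucket. Repeat this independently $\lceil C_0\ell\rceil$ times. For $j\in A$, take the median over repetitions of $\sigma_j$ times the answer for its bucket, and soft-threshold it at $20M\eta p^{1/2}$. Set the other coordinates to zero, and call the result $\operatorname{Sketch}(A,p)$.

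If $K\le8C_0^2\ell^3$, perform only Step 2 below and return $[y]_1$. Otherwise perform all three steps.

Step 1: Set
$$
B=\min\big\{\lfloor k/(4C_0\ell^2)\rfloor,\ \lceil C_0s^2\ell(1+d/N)\rceil\big\}.
$$
Let $R\ge0$ be the smallest integer with $4^R\ge s\eta\ell^{1/2}$, and let $A_0=\{0,\dots,d\}$. For $r=0,\dots,R$, obtain $u_r=\operatorname{Sketch}(A_r,4^{-r})$, and then form $A_{r+1}$ by retaining each element of $A_r$ independently with probability $1/4$. With $D_r=4^r\operatorname{diag}(1_{A_r})$, put
$$
\widetilde\zeta=u_0+\sum_{r=1}^RD_r(u_r-u_{r-1}).
$$

Step 2: Split the labeled data into halves $\mathcal I_1,\mathcal I_2$. With $n_1=|\mathcal I_1|$, compute
$$
\widehat\beta\in\arg\min_b\big\{\widehat P_1(Y-X^{\mathrm T}b)^2+C_1(\ell/n_1)^{1/2}\|b\|_1\big\},\qquad \widehat\mu_0(x)=[x^{\mathrm T}\widehat\beta]_2. \tag{2}
$$
Request the average of $\widehat\mu_0$, and call the answer $y$.

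Step 3: Choose real weights $(\omega_i)_{i\in\mathcal I_2}$ to minimize
$$
\widehat P_2\omega^2+(n/\ell)\|\widehat P_2\omega X-\widetilde\zeta\|_\infty^2, \tag{3}
$$
and return $\widehat\theta=[y+\widehat P_2\omega(Y-\widehat\mu_0)]_1$.

### 2.3 Asymptotic theory

**Theorem 1.** Under Assumption 2, for every $k\ge1$, this procedure makes at most $k$ requests, and its worst-case mean squared error over $\mathcal M_{OR}$ and all custodians is at most
$$
\frac Cn\Big\{1+\frac{s\,\ell^{3}}{(1+K)^{1/2}}\Big\}.
$$

**Theorem 2.** Suppose that Assumption 2 holds and $d\ge n^2$. For every procedure making at most $k$ requests, there are a pair in $\mathcal M_{OR}$ and a custodian satisfying (1) for which
$$
\Pr\Big[(\widehat\theta-\theta)^2\ge\frac cn\Big\{1+\frac{s\,\ell^{-9}}{(1+K)^{1/2}}\Big\}\Big]\ge\frac14.
$$

These theorems determine $\mathcal R(k)$ up to logarithmic factors. When $N\ge d$, one average gives risk about $s/n$. A budget of $s$ averages gives $s^{1/2}/n$, and a budget of $s^2$ gives $1/n$. In particular, screening down to $O(s)$ covariates cannot give uniform root-$n$ accuracy once $s$ exceeds a power of $\ell$, even with a correct outcome model.

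**Remark 1** (Answers computed from a sample). Theorem 1 also holds when the custodian returns exact averages over $n_U\ge CN\ell^2$ independent records. Their sample mean $\bar X_0$ satisfies $\|\bar X_0-\zeta\|_\infty\le C(\ell/n_U)^{1/2}$ with probability at least $1-d^{-2}$. Hoeffding's inequality for the signs then bounds the error of every bucket by $C\ell(b/n_U)^{1/2}$, where $b$ is its size, again with probability at least $1-d^{-2}$. Since $Qf^2\ge b/M^2$, condition (1) follows. For the last request, the proof uses only that its mean squared error is $O(1/N)$.

**Remark 2** (The source of the difficulty). Suppose that $\Sigma$ were known and $N\ge d$. The single request $x^{\mathrm T}\Sigma^{-1}n^{-1}\sum_iX_iY_i$ would then have risk $O(1/n)$: its $Q$-average is unbiased with variance $O(1/n)$, and (1) contributes $O\{(1+d/n)/N\}$. The $s^2$ threshold is thus a cost of not knowing the labeled design. Requests may have arbitrarily long descriptions, so the threshold does not come from a bound on what the analyst can communicate.

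**Remark 3** (Technical challenges in the lower bound). We make the unlabeled mean proportional to $\gamma-z$, where $\gamma$ is sparse and $z$ is dense. A perturbation of $\Sigma$ links these vectors but cannot be seen in the labeled data. Given those data, $\gamma-z$ is approximately noise plus the projection of $\gamma$ onto the null space of the design matrix $\mathbf X$. Moment matching puts the posterior mean of $\gamma$ in the direction $\mathbf X^{\mathrm T}\mathbf Y$, which this projection removes. Every request chosen from the labeled data then has almost the same expected answer under two hypotheses with different values of $\theta$. Lemma B.1 bounds what adaptivity can add.

## 3 Doubly robust inference from a limited number of summaries

### 3.1 Problem setup

Let $\mathcal M_{PS}$ contain the pairs that satisfy Assumption 1 and have $w(X)=\exp(X^{\mathrm T}\alpha)$ with $\|\alpha\|_0\le s$. By Bayes' rule, this is a sparse logistic labeling model. We seek one interval that is valid throughout $\mathcal M_{OR}\cup\mathcal M_{PS}$.

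### 3.2 Methodology

Choose $\epsilon_n\in(0,1/3]$. Take folds $\mathcal I_1,\mathcal I_2$ of size $n_1=\lceil\epsilon_nn\rceil$, and let $\mathcal I_3$ contain the remaining $n_3$ observations. Put
$$
\lambda_1=(\ell/n_1)^{1/2},\qquad \lambda=\{\ell/(K\wedge n_1)\}^{1/2}.
$$

Step 1: Obtain $u=\operatorname{Sketch}(\{0,\dots,d\},1)$ with $B=\lfloor(K\wedge n_1)(1+d/N)/(4C_0\ell)\rfloor$.

Step 2: Compute $\widehat\mu_0$ by (2), and put
$$
\widehat\alpha\in\arg\min_a\big\{\widehat P_1e^{X^{\mathrm T}a}-u^{\mathrm T}a+C_2\lambda\|a\|_1\big\},\qquad \widehat w(x)=e^{x^{\mathrm T}\widehat\alpha}\wedge3M.
$$
Use $\widehat\alpha=0$ if there is no minimizer.

Step 3: For $r\ge1$, let $\mathcal H_r$ be the list of the $2(d+1)^r$ functions $\pm\widehat w(x)x[j_1]\cdots x[j_r]$. Look for $b$ with $\|b\|_1\le1$ such that
$$
\widehat P_2\,h(X)\{Y-\widehat\mu_0(X)-X^{\mathrm T}b\}\le C_3r\lambda_1\qquad(h\in\mathcal H_r,\ r\ge1). \tag{4}
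$$
If one exists, choose it with smallest $\ell_1$-norm and set $\widehat\mu(x)=\widehat\mu_0(x)+x^{\mathrm T}b$.

Otherwise, give each $h\in\mathcal H_r$ the weight $\pi_h=(2d+2)^{-r}/2$. Index $\mathcal I_2$ by $[n_1]$, put $G_0(h)=0$, and define
$$
\mu_i(x)=\operatorname{sign}\sum_h\pi_he^{\lambda_1G_{i-1}(h)}h(x),\qquad G_i(h)=G_{i-1}(h)+h(X_i)\{Y_i-\mu_i(X_i)\}.
$$
In this case set $\widehat\mu=n_1^{-1}\sum_i\mu_i$.

Step 4: On $\mathcal I_3$, use $\omega_i=\widehat w(X_i)$ if these weights satisfy
$$
\|\widehat P_3\omega X-u\|_\infty\le C_4\lambda. \tag{5}
$$
Otherwise use weights in $[0,3M]$ that minimize the left side of (5), breaking ties without using the outcomes. Request the average $y$ of $\widehat\mu$, and put
$$
\widehat\theta_{DR}=y+\widehat P_3\omega(Y-\widehat\mu).
$$
Let $\widehat\sigma^2$ be the empirical variance of $\omega_i\{Y_i-\widehat\mu(X_i)\}$ on $\mathcal I_3$.

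### 3.3 Asymptotic theory

**Theorem 3.** Suppose that Assumption 2 holds, $n=o(N)$, and
$$
s\ell=o\{\epsilon_n(K\wedge n)^{1/2}\}. \tag{6}
$$
The procedure makes at most $k$ requests, and $\widehat\sigma\le C$. Along every sequence of pairs in $\mathcal M_{OR}\cup\mathcal M_{PS}$ and custodians satisfying (1),
$$
n_3^{1/2}(\widehat\theta_{DR}-\theta)/\widehat\sigma\to_d\mathcal N(0,1).
$$
On $\mathcal M_{OR}\cap\mathcal M_{PS}$, moreover, $\widehat\sigma^2=P\{w^2\operatorname{var}(Y\mid X)\}+o_p(1)$.

Thus, when $s\ell=o(n^{1/2})$ and $n=o(N)$, model doubly robust inference is possible with
$$
k\gg s^2\ell^2(1+d/N)
$$
averages. Conversely, if $d\ge n^2$ and $1+K=o(s^2\ell^{-18})$, Theorem 2 rules out even uniform root-$n$ consistency over the union.

**Remark 4** (Comparison with the full mean vector). Whenever (6) holds with constant $\epsilon_n$, it also holds for some $\epsilon_n\to0$. Then $n_3/n\to1$, and the variance under both models agrees with Theorem 3(b) of Yu, Qi and Zhang (2024) for a vanishing labeled fraction. Their theorem allows sub-Gaussian variables and some sparsity levels above $n^{1/2}$. Ours assumes boundedness, but requires no sparse approximation to the misspecified nuisance function.

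**Remark 5** (Implementation). Step 3 may be restricted to degrees $r\le r_0$, provided $(Cs\lambda)^{r_0+1}=o(n^{-1/2})$, because the omitted terms in (C.3) are then negligible. The choice $r_0=\lceil\log n\rceil$ always works, and a constant works if $s\lambda\le n^{-c}$. Remark 1 applies if the custodian uses separate records for the final request.

## 4 Discussion

Up to logarithmic factors, correcting selection bias at the root-$n$ rate costs $s^2(1+d/N)$ averages. The factor $s^2$ persists for unlabeled samples of any polynomial size. The factor $1+d/N$ is the additional cost of locating relevant covariates through noisy averages.

Several questions remain. Our bounds differ by powers of $\log d$, the lower bound uses $d\ge n^2$, and we have not treated sparsity above $n^{1/2}/\log d$. The threshold is sharp for the outcome model and for the union. We do not know whether an analyst who is certain of the logistic labeling model can manage with fewer averages.

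# Supplementary material

## A Proof of the upper bound in Section 2

### A.1 Auxiliary lemmas for Theorem 1

Assumption 1 gives $M^{-2}I\preceq QXX^{\mathrm T}\preceq M^2I$, and hence $\|\zeta\|_2\le M$. The first lemma is the standard lasso argument.

**Lemma A.1.** Let $\|b^*\|_0\le s$ and $s\lambda\to0$. Suppose the entries of $\widehat P_1XX^{\mathrm T}-\Sigma$ are bounded by $C\lambda$ in absolute value. Let $\mathcal L$ be convex and differentiable, with $\|\nabla\mathcal L(b^*)\|_\infty\le\lambda/2$ and
$$
\mathcal L(b^*+\Delta)-\mathcal L(b^*)-\nabla\mathcal L(b^*)^{\mathrm T}\Delta\ge c\,\widehat P_1(X^{\mathrm T}\Delta)^2\qquad(\|\Delta\|_1\le1).
$$
Then $\mathcal L+\lambda\|\cdot\|_1$ has a minimizer. Every minimizer is within $Cs\lambda$ of $b^*$ in $\ell_1$-norm and within $Cs^{1/2}\lambda$ in $\ell_2$-norm.

*Proof.* Suppose $\|\Delta\|_1\le1$ and the penalized loss at $b^*+\Delta$ is at most that at $b^*$. With $S$ the support of $b^*$,
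$$
c\,\widehat P_1(X^{\mathrm T}\Delta)^2\le\tfrac32\lambda\|\Delta_S\|_1-\tfrac12\lambda\|\Delta_{S^c}\|_1.
$$
Thus $\|\Delta\|_1\le4s^{1/2}\|\Delta\|_2$, and $\widehat P_1(X^{\mathrm T}\Delta)^2\ge(M^{-1}-Cs\lambda)\|\Delta\|_2^2$. These inequalities give both bounds, and in particular $\|\Delta\|_1<1$. By convexity, the whole sublevel set lies in this ball. ∎

On $\mathcal M_{OR}$, Hoeffding's inequality verifies the hypotheses for (2) with probability at least $1-d^{-2}$. On that event, $\Delta=\beta-\widehat\beta$ satisfies
$$
\|\Delta\|_1\le Cs(\ell/n_1)^{1/2},\qquad\|\Delta\|_2^2\le Cs\ell/n_1. \tag{A.1}
$$
Since $|X^{\mathrm T}\beta|\le1$, we then have $\widehat\mu_0(X)=X^{\mathrm T}\widehat\beta$ almost surely under both $P$ and $Q$.

**Lemma A.2.** Let $A$ contain each index independently with probability $p$. Suppose $B\ge C_0\ell$ and $p\eta^2\ge1/N$. With probability at least $1-d^{-3}$, the vector $u=\operatorname{Sketch}(A,p)$ satisfies
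$$
|u[j]|\le|\zeta[j]|,\qquad|u[j]-\zeta[j]|\le40M\eta p^{1/2}\qquad(j\in A). \tag{A.2}
$$

*Proof.* Put $\tau=10M\eta p^{1/2}$ and
$$
\psi_i=\min(1,\zeta[i]^2/\tau^2)+M^2/(N\tau^2).
$$
The last term is at most $1/100$, and $E\sum_{i\in A}\psi_i\le B/50$. By Chernoff's inequality, $\sum_{i\in A}\psi_i\le B/5$ except with probability $e^{-cB}$. Fix such an $A$, an index $j\in A$, and one repetition.

Consider the signed sum of the other means in the bucket of $j$. Use a union bound for means exceeding $\tau$ in absolute value, and Chebyshev's inequality for the rest. The sum exceeds $\tau$ in absolute value with probability at most $B^{-1}\sum_{i\in A}\min(1,\zeta[i]^2/\tau^2)$.

If the bucket has size $b$, the error allowed by (1) is at most $M(b/N)^{1/2}$. By Markov's inequality, this exceeds $\tau$ with probability at most $M^2(1+|A|/B)/(N\tau^2)$.

The two probabilities sum to less than $1/4$. Both events depend only on the buckets and signs, so they are independent across repetitions. Hoeffding's inequality and a union bound show that all medians have error at most $2\tau$, with the stated probability. Soft-thresholding at $2\tau$ gives (A.2). ∎

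For the parameters in Step 1 of Section 2.2, we have $B\ge C_0\ell(1+d/N)$ and
$$
\eta\asymp\frac{\ell}{K^{1/2}}+\frac1{s\ell^{1/2}},\qquad4^R\asymp s\eta\ell^{1/2},\qquad4^R\le4s. \tag{A.3}
$$
It follows that $R+1\le\ell$ and $4^{-R}\eta^2\ge c/(s^2\ell)\ge1/N$. Lemma A.2 therefore applies at every level, and Step 1 uses at most $k/2$ requests.

**Lemma A.3.** There is a random vector $\zeta^*$, independent of the labeled data and equal to $\widetilde\zeta$ with probability at least $1-d^{-2}$, such that $E\|\zeta^*\|_2^2\le C4^R$ and, for every fixed $\Delta$,
$$
E\{(\zeta^*-\zeta)^{\mathrm T}\Delta\}^2\le C\eta^2\{(R+1)\|\Delta\|_2^2+4^{-R}\|\Delta\|_1^2\}.
$$

*Proof.* For $j\in A_r$, replace $u_r[j]$ by the nearest number satisfying (A.2) with $p=4^{-r}$. Define $\zeta^*$ from these modified vectors. Then $E\|D_r(u_r-u_{r-1})\|_2^2\le4^{r+1}M^2$, and Minkowski's inequality gives the first bound.

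For the second, write
$$
\zeta-\zeta^*=\sum_{r=1}^R(D_{r-1}-D_r)(\zeta-u_{r-1})+D_R(\zeta-u_R).
$$
The set $A_r$ is drawn after $u_{r-1}$ is obtained, so the summands are martingale differences. Given the past, the diagonal entries of $D_{r-1}-D_r$ are independent, with variance $3\cdot16^{r-1}$ on $A_{r-1}$ and zero elsewhere. By (A.2), the inner product of each summand with $\Delta$ has second moment at most $C\eta^2\|\Delta\|_2^2$. The last term contributes at most
$$
C\eta^24^{-R}E\|D_R\Delta\|_1^2\le C\eta^2(4^{-R}\|\Delta\|_1^2+\|\Delta\|_2^2).\qquad∎
$$

### A.2 Proof of Theorem 1

The estimator is bounded. At a cost of $Cd^{-2}$ in risk, we may therefore restrict to (A.1) and replace $\widetilde\zeta$ by $\zeta^*$. The final truncation can only reduce the error.

If $K\le8C_0^2\ell^3$, the error is at most $2N^{-1/2}+M\|\Delta\|_2$. The risk is at most $Cs\ell/n$, which proves the claim in this case.

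Otherwise, with $\varepsilon=Y-X^{\mathrm T}\beta$, the error before truncation is
$$
(y-Q\widehat\mu_0)+\widehat P_2\omega\varepsilon+(\widehat P_2\omega X-\zeta^*)^{\mathrm T}\Delta+(\zeta^*-\zeta)^{\mathrm T}\Delta. \tag{A.4}
$$
The first term is at most $2N^{-1/2}$ in absolute value.

Nemirovski's inequality states that $E\|\sum_iZ_i\|_\infty^2\le C\ell\sum_iE\|Z_i\|_\infty^2$ for independent centered vectors in $\mathbb R^{d+1}$ (Dümbgen et al., 2010). Apply it, given $\zeta^*$, to the trial weights $\omega_i=X_i^{\mathrm T}\Sigma^{-1}\zeta^*$. It shows that the minimum of (3) has expectation at most $CE\|\zeta^*\|_2^2\le C4^R$.

The chosen weights do not use the outcomes, so the second term of (A.4) has second moment at most $C4^R/n$. The third has the same bound, because $(\ell/n)\|\Delta\|_1^2\le Cs^2\ell^2/n^2\le C/n$. Lemma A.3 handles the fourth. Altogether,
$$
nE(\widehat\theta-\theta)^2\le C\{4^R+\eta^2(R+1)s\ell+\eta^24^{-R}s^2\ell\}\le C\Big(1+\frac{s\ell^{3/2}}{K^{1/2}}+\frac{s\ell^4}K\Big).
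$$
The last step uses (A.3), including $R+1\le\min(\ell,Cs)$. Since $K\ge\ell^3$, the theorem follows. ∎

## B Proof of the lower bound in Section 2

### B.1 Auxiliary lemmas for Theorem 2

**Lemma B.1** (Adaptive measurements). Let $(a_b,\xi_b)$, $b\in[m]$, be independent and identically distributed, with finitely many values in $\mathbb R^d\times[-H,H]$. Suppose $H\le1/2$ and $Ea_1a_1^{\mathrm T}\preceq I/m$. Given these pairs, under hypothesis $\iota\in\{0,1\}$, let the $g_b$ be independent with densities $\phi(g)(1+\iota\xi_b\sin g)$. Observe
$$
y_t=v_t^{\mathrm T}\sum_{b=1}^ma_bg_b+\varepsilon_t\qquad(t\in[k]),
$$
where the $\varepsilon_t$ are independent standard normal variables and $v_t$ is a function of $y_1,\dots,y_{t-1}$. Suppose $V=(v_1,\dots,v_k)$ always satisfies $\|V\|_{\rm op}\le1$ and $\|V\|_F^2\le K$. Then the laws $\mathcal L_\iota$ of $y$ satisfy
$$
\operatorname{KL}(\mathcal L_1\,\|\,\mathcal L_0)\le m^2\|Ea_1\xi_1\|_2^2+48H^2K.
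$$

*Proof.* Put $h_b=\xi_b\cos g_b/(1+\xi_b\sin g_b)$, so that $|h_b|\le2H$. Under hypothesis 1,
$$
E(h_b\mid a_b,\xi_b)=e^{-1/2}\xi_b,\qquad E(g_b^2\mid a_b,\xi_b)=1.
$$
With $c_b=V^{\mathrm T}a_b$, define, for $0\le r\le m$,
$$
S_r=I+\sum_{b\le r}c_bc_b^{\mathrm T},\qquad\vartheta_r=S_r^{-1}\sum_{b\le r}c_bh_b,
$$
$$
T_r=\sum_{b\le r}h_bc_b^{\mathrm T}\vartheta_r=\|\vartheta_r\|_2^2+\sum_{b\le r}(c_b^{\mathrm T}\vartheta_r)^2\le4rH^2. \tag{B.1}
$$

*Step 1: reduction to $T_m$.* Condition on all $(a_b,\xi_b)$, and put $A=(a_1,\dots,a_m)$. Under hypothesis 0, $Z=(g,\varepsilon)$ is standard normal in $\mathbb R^{m+k}$. Hypothesis 1 has relative density $e^{\Psi(Z)}$, where $\Psi$ is bounded and $\nabla\Psi=(h,0)$.

The observation $y_t$ is the inner product of $Z$ with $(A^{\mathrm T}v_t,e_t)$. Apply Gram–Schmidt to these linearly independent vectors, obtaining $o_1,\dots,o_k$. The variables $x_t=o_t^{\mathrm T}Z$ generate the same filtration $\mathcal F_t$ as the observations, and $o_t$ is $\mathcal F_{t-1}$-measurable. By induction, under hypothesis 0 the $x_t$ are independent standard normal variables, and
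$$
Z\mid\mathcal F_t\sim\mathcal N\Big(\sum_{i\le t}x_io_i,\ I-\sum_{i\le t}o_io_i^{\mathrm T}\Big).
$$
Let $L_t=E_0(e^\Psi\mid\mathcal F_t)$. None of $o_1,\dots,o_t$ depends on $x_t$, so differentiation gives
$$
\partial_{x_t}\log L_t=E_1(o_t^{\mathrm T}\nabla\Psi\mid\mathcal F_t).
$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\int f\log f\,\phi\le\frac12\int\{(\log f)'\}^2f\phi$ when $f\phi$ is a probability density. Apply it to $L_t/L_{t-1}$ as a function of $x_t$. By the chain rule and Jensen's inequality, the conditional divergence is at most $\frac12E_1\sum_t(o_t^{\mathrm T}\nabla\Psi)^2$.

This sum is the squared norm of the projection of $(h,0)$ onto the span of the vectors $(A^{\mathrm T}v_t,e_t)$. Their Gram matrix is $S_m$, so the sum equals $T_m$. The pairs $(a_b,\xi_b)$ have the same law under both hypotheses. Convexity of the divergence now gives
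$$
\operatorname{KL}(\mathcal L_1\,\|\,\mathcal L_0)\le\tfrac12E_1T_m. \tag{B.2}
$$

*Step 2: removing one summand.* Work under hypothesis 1. Let $\mathbb P^{(r)}$ be the joint law of the first $r$ triples $(a_b,\xi_b,g_b)$ and of $y$, when the same measurement rule is applied to $\sum_{b\le r}a_bg_b$. Put
$$
\mathcal E=\max_{0\le r\le m}E^{(r)}T_r,\qquad\nu=m\|Ea_1\xi_1\|_2,\qquad\kappa=4H^2K.
$$
Fix $r\ge1$, and let $F=h_rc_r^{\mathrm T}\vartheta_r$. Exchangeability and (B.1) give
$$
E^{(r)}T_r=rE^{(r)}F,\qquad rE^{(r)}F^2\le4H^2\mathcal E.
$$

Let $\mathbb P'$ draw all $r$ triples but generate $y$ from only the first $r-1$. Under $\mathbb P'$, the last triple is independent of $(V,\vartheta_{r-1})$, whose law is that under $\mathbb P^{(r-1)}$. With $\widehat h=c_r^{\mathrm T}\vartheta_{r-1}$, we obtain
$$
E'\|c_r\|_2^2\le K/m,\qquad E'\widehat h^2\le\mathcal E/m,\qquad|E'h_r\widehat h|\le\nu\mathcal E^{1/2}/m.
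$$
The identity $S_r(\vartheta_r-\vartheta_{r-1})=c_r(h_r-\widehat h)$ gives
$$
F=h_r\{(1-\varrho)\widehat h+\varrho h_r\},\qquad0\le\varrho=c_r^{\mathrm T}S_r^{-1}c_r\le\min(1,\|c_r\|_2^2).
$$
By the Cauchy–Schwarz inequality,
$$
m|E'F|\le\nu\mathcal E^{1/2}+(\kappa\mathcal E)^{1/2}+\kappa,\qquad mE'F^2\le8H^2(\mathcal E+\kappa).
$$

It remains to change measure. The chain rule gives
$$
\operatorname{KL}(\mathbb P'\,\|\,\mathbb P^{(r)})=\tfrac12E'\|c_r\|_2^2g_r^2\le K/(2m).
$$
For densities $p,p'$, we have $\int(\sqrt p-\sqrt{p'})^2\le\operatorname{KL}(p'\,\|\,p)$. Factoring $p-p'$ and using Cauchy–Schwarz therefore yields
$$
r|E^{(r)}F-E'F|\le r\{(K/m)(E^{(r)}F^2+E'F^2)\}^{1/2}\le\{\kappa(3\mathcal E+2\kappa)\}^{1/2}.
$$
Combining these bounds and maximizing over $r$,
$$
\mathcal E\le(\nu+3\kappa^{1/2})\mathcal E^{1/2}+3\kappa.
$$
Hence $\mathcal E\le2\nu^2+24\kappa$, and (B.2) completes the proof. ∎

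**Lemma B.2.** For each integer $L\ge1$, there is a random pair $(t,\chi)\in[-1,1]^2$ such that $E\chi t^r=L^{-1}1_{\{r=1\}}$ for $r=0,\dots,L$.

*Proof.* Bernstein's inequality gives $|f'(0)|\le L\sup_{[-1,1]}|f|$ for polynomials of degree at most $L$. By the Hahn–Banach and Riesz theorems, $f\mapsto f'(0)/L$ is represented by a signed measure of total variation at most one. Draw $t$ from its normalized variation measure, and let $\chi$ be the density of the signed measure relative to the law of $t$. ∎

### B.2 Proof of Theorem 2

First take $P=Q$, with uniform signs as covariates and an independent sign outcome of mean either $0$ or $n^{-1/2}/2$. Exact answers carry no information about the mean. Le Cam's two-point argument gives the bound $c/n$ with probability at least $1/4$. We may therefore assume
$$
s\ge\ell^9(1+K)^{1/2}.
$$
Set
$$
q=\frac1{\ell(1+K)^{1/2}},\quad m=\Big\lfloor\frac s{2q}\Big\rfloor,\quad L=\lceil\ell\rceil,\quad\rho=\ell^{-3/2},\quad t_0=(n\ell)^{-1/2}.
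$$
Then $mq\asymp s$ and $m\le s^2\ell^{-8}=o(n)$. In particular, $m^2/d\to0$.

We omit the intercept from the notation and let $U$ be uniform on $\{-1,1\}^d$. The labeled data are $\mathbf X\in\{-1,1\}^{n\times d}$ and $\mathbf Y\in\{-1,1\}^n$.

*Step 1: two priors.* For $\iota\in\{0,1\}$, draw independent quadruples $(J_b,t_b,\chi_b,g_b)$, $b\in[m]$, as follows.

- The index $J_b$ is uniform on $[d]$, independently of the other three variables.
- With probability $q$, the pair $(t_b,\chi_b)$ is drawn from Lemma B.2. Otherwise it is $(0,0)$.
- Given this pair, $g_b$ has density $\phi(g)(1+\iota\chi_b\sin g)$. Since $E\chi_b=0$, it is marginally standard normal.

Independently draw $z\sim\mathcal N(0,I/d)$. Write $J=\{J_1,\dots,J_m\}$, and put
$$
\beta=t_0\sum_bt_be_{J_b},\qquad\gamma=\frac{\rho}{m^{1/2}}\sum_bg_be_{J_b},\qquad p(x)=\prod_{j\notin J}\frac{\exp(z[j]\,x[j]\,\gamma^{\mathrm T}x)}{\cosh(z[j]\,\gamma^{\mathrm T}x)}.
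$$
The function $p$ is a density relative to $U$. Under it, the coordinates in $J$ are uniform, and the others are independent given them.

Condition the prior on the following event, whose probability tends to one: the $J_b$ are distinct, at most $s$ of the $t_b$ are nonzero, $\|\gamma\|_2\le2\rho$, and $\|z\|_2\le2$. Define
$$
\frac{dP_X}{dU}\propto(p\vee\tfrac12)\wedge2,\qquad\frac{dQ_X}{dU}=1+\Big[\frac{(\gamma-z)^{\mathrm T}x}{\ell}\Big]_{1/2},\qquad\Pr(Y=\pm1\mid x)=\frac{1\pm\beta^{\mathrm T}x}2.
$$
The second density integrates to one by symmetry, and $\|\beta\|_1\le st_0\to0$.

Under either $U$ or $p\,dU$, Hoeffding's inequality gives
$$
|\gamma^{\mathrm T}x|\le\ell^{-3/4},\qquad\Big|\sum_{j\notin J}z[j]x[j]\Big|\le\ell^{2/3},
$$
except with probability $e^{-c\ell^{4/3}}$. For the second bound under $p\,dU$, condition on the coordinates in $J$; the conditional mean is at most $4|\gamma^{\mathrm T}x|$ in absolute value. On this event $|\log p|=o(1)$. Consequently,
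$$
\operatorname{TV}(P_X,p\,dU)\le Ce^{-c\ell^{4/3}}, \tag{B.3}
$$
and $dP_X/dU\in[1/3,3]$. Every constructed pair therefore belongs to $\mathcal M_{OR}$. Hoeffding's inequality also gives
$$
\big\|dQ_X/dU-1-\ell^{-1}(\gamma-z)^{\mathrm T}x\big\|_{L_2(U)}\le e^{-c\ell^2}. \tag{B.4}
$$

*Step 2: separation of the targets.* By (B.4), $\theta=\ell^{-1}(\gamma-z)^{\mathrm T}\beta+O(e^{-c\ell^2})$. For distinct indices,
$$
\gamma^{\mathrm T}\beta=\rho t_0m^{-1/2}\sum_bg_bt_b.
$$
Before conditioning, the sum has mean $\iota e^{-1/2}mq/L$ and variance at most $mq$. Also $mq/L^2\to\infty$, and $z^{\mathrm T}\beta=O_p\{t_0(s/d)^{1/2}\}=o_p(n^{-1/2})$. Under prior $\iota$, it follows that
$$
\theta=\{\iota+o_p(1)\}\delta,\qquad\delta=\frac{e^{-1/2}\rho t_0m^{1/2}q}{L\ell},\qquad\delta^2\asymp\frac{s}{n\ell^9(1+K)^{1/2}}\ge\frac1n. \tag{B.5}
$$

*Step 3: the custodian.* For a request $f$, put $\widehat f=\int f(x)x\,dU$. Bessel's inequality gives $\|\widehat f\|_2^2\le Uf^2\le2Qf^2$. With a fresh standard normal variable $\varepsilon$, form
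$$
Uf+\ell^{-1}\{\widehat f^{\,\mathrm T}(\gamma-z)+N^{-1/2}\|\widehat f\|_2\,\varepsilon\}. \tag{B.6}
$$
The custodian reports the nearest number that satisfies (1). By (B.4) and $N\le d^M$, this is (B.6) itself whenever $|\varepsilon|\le\ell/2$. Since $k=K(1+d/N)\le2d^2$, we may assume that all answers equal (B.6), at a total variation cost of $o(1)$.

*Step 4: a joint law with an explicit posterior.* Define
$$
\Lambda_j(t)=\prod_{i=1}^n(1+t_0tY_iX_i[j]),\qquad F_j=E\Lambda_j(t_1),\qquad D_j=E\{\chi_1\Lambda_j(t_1)\},\qquad\bar F=\frac1d\sum_jF_j.
$$
These expectations are over the unconditioned prior of $(t_1,\chi_1)$, with the data fixed. Define a law $\widetilde{\mathbb P}_\iota$ in three stages:

1. Draw $(\mathbf X,\mathbf Y)$ uniformly.
2. Draw the quadruples independently, each with density $\Lambda_{J_b}(t_b)/\bar F$ relative to its unconditioned prior.
3. Draw $z\sim\mathcal N(\mathbf X^{\mathrm T}\mathbf X\gamma/d,\ I/d)$.

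With probability tending to one, uniform data satisfy
$$
\max_j|F_j-1|\le7q,\qquad\max_j|D_j|\le8q,\qquad\bar F^m=1+o(1), \tag{B.7}
$$
$$
\|D-(qt_0/L)\mathbf X^{\mathrm T}\mathbf Y\|_2\le1,\qquad\|\mathbf X\mathbf X^{\mathrm T}/d-I_n\|_{\rm op}\le C(n/d)^{1/2}, \tag{B.8}
$$
where $D=(D_j)_{j\in[d]}$. We verify these in turn.

Except with probability $2/d$, we have $\|\mathbf X^{\mathrm T}\mathbf Y\|_\infty\le2(n\ell)^{1/2}$. Then $0<\Lambda_j(t)\le e^2$ for $|t|\le1$, which gives the first two bounds. The $F_j$ are independent, with mean one and variance at most $q^2(e^{1/\ell}-1)$. Thus $E\{m(\bar F-1)\}^2\le s^2/d\to0$, which gives the third.

For (B.8), expand $\Lambda_j$ in the elementary symmetric polynomials of the signs $Y_iX_i[j]$. These are orthogonal, and the one of degree $r$ has second moment $\binom nr$. By Lemma B.2, the only term of degree at most $L$ that survives in $D_j$ is $(qt_0/L)(\mathbf X^{\mathrm T}\mathbf Y)[j]$. The remainder has expected squared norm at most $d\sum_{r>L}\ell^{-r}\to0$. The operator norm bound for a random sign matrix holds with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1).

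*Step 5: comparison with the true joint law.* We show that the joint law of the parameters and labeled data under prior $\iota$ is within $o(1)$ of $\widetilde{\mathbb P}_\iota$ in total variation. We make three replacements and then compare densities.

(i) Replace $P_X$ by $p\,dU$, and then remove the conditioning on $\|z\|_2$. By (B.3), the cost is $o(1)$.

(ii) Fix the quadruples, the columns of $\mathbf X$ in $J$, and $\mathbf Y$. This fixes $W=\mathbf X\gamma$. Replace the conditional law of the rest by the following: the other columns are uniform, and then $z\sim\mathcal N(\mathbf X^{\mathrm T}W/d,I/d)$. Under both laws, the pairs formed by $z[j]$ and column $j$ are independent across $j$.

For $j\notin J$, let $T$ be the inner product of column $j$ with $W$. Relative to a uniform column and an independent $\mathcal N(0,1/d)$ variable, the old and new densities are
$$
L_1=\frac{e^{z[j]T}}{\prod_i\cosh(z[j]W_i)},\qquad L_2=e^{z[j]T-T^2/(2d)}.
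$$
Since $0\le\log\cosh x\le x^2/2$,
$$
(L_1^{1/2}-L_2^{1/2})^2\le e^{z[j]T}\big(z[j]^4\|W\|_2^4+T^4/d^2\big).
$$
By Markov's inequality, $\|W\|_2^2\le n\rho$ except with probability $4\rho$. On this event, the reference measure gives
$$
Ee^{2z[j]T}\le(1-4\|W\|_2^2/d)^{-1/2}\le2,\qquad ET^8\le C\|W\|_2^8.
$$
By Cauchy–Schwarz, the squared Hellinger distance for column $j$ is at most $C\|W\|_2^4/d^2$. The sum over $j\notin J$ is at most $Cn^2\rho^2/d\to0$.

For the coordinates in $J$, the replacement is a Gaussian shift with divergence $\|\mathbf X_J^{\mathrm T}W\|_2^2/(2d)$. Its expectation is $n(n-1+m)\|\gamma\|_2^2/(2d)\le C\rho^2\to0$.

(iii) Given the quadruples, the observations are now independent with density $1+y\beta^{\mathrm T}x$ relative to the uniform law. Replace this density by $\prod_b(1+t_0t_byx[J_b])$, keeping the conditional law of $z$. The squared $L_2$-distance between the densities is
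$$
\prod_b(1+t_0^2t_b^2)-1-\|\beta\|_2^2\le\|\beta\|_2^4.
$$
The first density is at least $1/2$. The squared Hellinger distance for $n$ observations is thus at most $2ns^2t_0^4\to0$.

Finally, remove all conditioning except distinctness of the $J_b$, at cost $o(1)$. The resulting law has density
$$
\bar F^m\,1_{\{J_b\text{ distinct}\}}/\Pr(J_b\text{ distinct})
$$
relative to $\widetilde{\mathbb P}_\iota$, where the denominator is the prior probability. On (B.7), the indices under $\widetilde{\mathbb P}_\iota$ are conditionally independent, with probabilities $F_j/(d\bar F)\le2/d$. They are therefore distinct with probability tending to one. The displayed density tends to one in $\widetilde{\mathbb P}_\iota$-probability, which proves the claim.

*Step 6: the answers do not distinguish the priors.* Work under $\widetilde{\mathbb P}_\iota$, with answers (B.6). The labeled data have the same law for both values of $\iota$. Fix data satisfying (B.7) and (B.8), and fix the analyst's randomness. Put
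$$
\Pi=I-\mathbf X^{\mathrm T}\mathbf X/d,\qquad a_b=\rho(d/m)^{1/2}\Pi e_{J_b},\qquad\xi_b=D_{J_b}/F_{J_b}.
$$
The pairs $(a_b,\xi_b)$ are independent and identically distributed, with a law that does not depend on $\iota$. Given them, the $g_b$ are independent with densities $\phi(g)(1+\iota\xi_b\sin g)$. Moreover,
$$
d^{1/2}(\gamma-z)=\sum_ba_bg_b+G,
$$
where $G\sim\mathcal N(0,I_d)$ is independent of the quadruples.

By (B.8), $\|\Pi\|_{\rm op}\le1$. Hence $Ea_1a_1^{\mathrm T}\preceq2\rho^2I/m\preceq I/m$, and (B.7) gives $|\xi_b|\le9q$. The cancellation described in Remark 3 is
$$
\|\Pi\mathbf X^{\mathrm T}\mathbf Y\|_2=\|\mathbf X^{\mathrm T}(I_n-\mathbf X\mathbf X^{\mathrm T}/d)\mathbf Y\|_2\le Cn.
$$
Together with (B.8), it gives
$$
m^2\|Ea_1\xi_1\|_2^2=\frac{\rho^2m\|\Pi D\|_2^2}{d\bar F^2}\le\frac{Cm(q^2n+1)}d\le\frac{C(sn+m)}d\to0. \tag{B.9}
$$

Each answer is equivalent to
$$
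u_t^{\mathrm T}\Big(\sum_ba_bg_b+G\Big)+\sigma\varepsilon_t,\qquad u_t=\widehat f_t/\|\widehat f_t\|_2,\quad\sigma^2=d/N.
$$
If $\widehat f_t=0$, the answer is already known, and we give the analyst a measurement with $u_t=e_1$ instead.

Apply Gram–Schmidt to the vectors $(u_t,\sigma e_t)\in\mathbb R^{d+k}$, obtaining $o_t$, and let $v_t$ consist of the first $d$ coordinates of $o_t$. The same invertible triangular transformation turns the answers into
$$
v_t^{\mathrm T}\sum_ba_bg_b+o_t^{\mathrm T}(G,\varepsilon).
$$
Given the quadruples, the last terms are independent standard normal variables, because the $o_t$ are orthonormal and each is determined by earlier answers. Orthonormality also gives $\|V\|_{\rm op}\le1$. The Gram matrix of the $u_t$ has eigenvalues $\lambda_1,\dots,\lambda_k$ with sum $k$. By concavity,
$$
\|V\|_F^2=\sum_i\frac{\lambda_i}{\lambda_i+\sigma^2}\le\frac k{1+\sigma^2}=K.
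$$
Lemma B.1 and (B.9) bound the divergence between the answer sequences by $o(1)+Cq^2K\to0$.

By Pinsker's inequality and Steps 3 and 5, the laws of everything the analyst observes under the two priors are within $o(1)$ in total variation. Apply this to the test $\widehat\theta>\delta/2$. By (B.5), under one of the priors $|\widehat\theta-\theta|\ge\delta/4$ with probability at least $1/2-o(1)$. Some pair in its support, with the corresponding custodian, has the required property. ∎

## C Proof of the results in Section 3

### C.1 Auxiliary lemma for Theorem 3

Condition (6) implies
$$
s\lambda\to0,\qquad s\lambda\lambda_1=o(n^{-1/2}),\qquad K\wedge n_1\gg\ell^2. \tag{C.1}
$$
The sketch uses at most $k/2$ requests. It satisfies the hypotheses of Lemma A.2 with $\eta\asymp\lambda$, so $\|u-\zeta\|_\infty\le C\lambda$ with probability tending to one.

We use the following consequence of Hoeffding's inequality. For each $r\ge1$, take at most $(2d+2)^{r+1}$ functions, all bounded by one constant and chosen independently of a given fold. With probability tending to one, their empirical means on that fold differ from their expectations by at most $Cr\lambda_1$, simultaneously over all $r$. We call this the *simultaneous bound*. Azuma's inequality gives the same conclusion for averages of bounded martingale differences.

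**Lemma C.1.** Under Assumption 1 and (C.1), with probability tending to one,
$$
|Ph(Y-\widehat\mu)|\le Cr\lambda_1\qquad(h\in\mathcal H_r,\ r\ge1). \tag{C.2}
$$

*Proof.* Condition on the sketch and $\mathcal I_1$. Each $\mathcal H_r$ is closed under negation, so an upper bound suffices.

Apply the simultaneous bound to the functions $h(X)\{Y-\widehat\mu_0(X)\}$ and $h(X)X[j]$. If (4) is feasible, (C.2) follows because $\|b\|_1\le1$.

For the online construction, which is defined whether or not it is used, let $\Phi_i=\sum_h\pi_he^{\lambda_1G_i(h)}$. Then $\Phi_0=1$. Since $|Y_i|\le1$, the definition of $\mu_i$ gives
$$
\sum_h\pi_he^{\lambda_1G_{i-1}(h)}h(X_i)\{Y_i-\mu_i(X_i)\}\le0.
$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now yields $\Phi_i\le(1+C\lambda_1^2)\Phi_{i-1}$. Thus $\Phi_{n_1}\le e^{C\ell}$, and for $h\in\mathcal H_r$,
$$
\frac{G_{n_1}(h)}{n_1}\le\frac{C\ell+\log(1/\pi_h)}{n_1\lambda_1}\le Cr\lambda_1.
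$$
Finally, $Ph(Y-\widehat\mu)-G_{n_1}(h)/n_1$ is an average of bounded martingale differences. The simultaneous bound completes the proof. ∎

### C.2 Proof of Theorem 3

We always have $|\widehat\mu|\le3$ and $0\le\omega_i\le3M$. Therefore $\widehat\sigma\le C$ and $y-Q\widehat\mu=o(n^{-1/2})$. By passing to subsequences, it suffices to treat each model separately. The bounds below hold with probability tending to one.

*Correct outcome model.* Put $\varepsilon=Y-X^{\mathrm T}\beta$. By (A.1) and the simultaneous bound, $b=\beta-\widehat\beta$ is feasible in (4). The chosen $b$ has no larger norm. Hence, almost surely,
$$
X^{\mathrm T}\beta-\widehat\mu(X)=X^{\mathrm T}\Delta',\qquad\|\Delta'\|_1\le Cs\lambda_1.
$$
The weights $w(X_i)$ satisfy (5), so the selected weights do too. Thus $\|\widehat P_3\omega X-\zeta\|_\infty\le C\lambda$, and (C.1) gives
$$
\widehat\theta_{DR}-\theta=\widehat P_3\omega\varepsilon+(\widehat P_3\omega X-\zeta)^{\mathrm T}\Delta'+o(n^{-1/2})=\widehat P_3\omega\varepsilon+o_p(n^{-1/2}).
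$$

Condition on the sketch, the first two folds and the covariates in $\mathcal I_3$. The variables $\omega_i\varepsilon_i$ are independent, centered and bounded. Balance of the intercept gives $\widehat P_3\omega\to1$, so their average variance is at least $1/(2M)$. Lyapunov's theorem applies. Since $\|\Delta'\|_1\to0$, the conditional law of large numbers shows that $\widehat\sigma^2$ differs from this average variance by $o_p(1)$.

*Correct labeling model.* At $\alpha$, the unpenalized loss in Step 2 has gradient $\widehat P_1wX-u$, whose entries are at most $C\lambda$ in absolute value. It has the curvature required by Lemma A.1, because $w\ge M^{-1}$ and $e^x-1-x\ge x^2/(2e)$ for $|x|\le1$. Therefore $\delta=\alpha-\widehat\alpha$ satisfies $\|\delta\|_1\le Cs\lambda\to0$. The cap at $3M$ is inactive, and $\widehat w=we^{-X^{\mathrm T}\delta}$ almost surely.

The first-order conditions give $\|\widehat P_1\widehat wX-u\|_\infty\le C_2\lambda$. Expand the exponential, and apply the simultaneous bound to the products of $w$ with monomials. This gives
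$$
\|(\widehat P_1-P)\widehat wX\|_\infty\le\sum_{r\ge0}\frac{\|\delta\|_1^r}{r!}\,C(r+1)\lambda_1\le C\lambda_1.
$$
Hoeffding's inequality gives the same bound on the independent fold $\mathcal I_3$. Hence the weights $\widehat w(X_i)$ satisfy (5) and are selected.

Expanding $w-\widehat w=\widehat w(e^{X^{\mathrm T}\delta}-1)$ and using Lemma C.1,
$$
|P(w-\widehat w)(Y-\widehat\mu)|\le\sum_{r\ge1}\frac{\|\delta\|_1^r}{r!}\,Cr\lambda_1\le Cs\lambda\lambda_1=o(n^{-1/2}). \tag{C.3}
$$
Since $\theta=Q\widehat\mu+Pw(Y-\widehat\mu)$, we obtain
$$
\widehat\theta_{DR}-\theta=(\widehat P_3-P)\,\widehat w(Y-\widehat\mu)+o_p(n^{-1/2}).
$$
Given the sketch and the first two folds, the summands are independent, identically distributed and bounded. Their variance is at least $P\{\widehat w^2\operatorname{var}(Y\mid X)\}\ge c$. Lyapunov's theorem and the law of large numbers give the normal limit.

*Both models correct.* In this case $\widehat w-w$ and $\widehat\mu-X^{\mathrm T}\beta$ both tend to zero in $L_\infty(P)$, in probability. Therefore $\widehat\sigma^2=P\{w^2\operatorname{var}(Y\mid X)\}+o_p(1)$. ∎
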